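# Memory Versus Data Length in Adaptive Harmonic Retrieval: Matching Bounds for Weak, Separated Sinusoids in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—An adaptive frequency estimator reads each sample once and carries a limited state to the next. We determine, up to constant factors, how much data the best such estimator needs at low SNR. The data contain at most $P$ sinusoids in white Gaussian noise, with SNRs between a known value $\rho$ and a fixed multiple of it, and with frequencies at least $\rho$ apart. The state has $S$ bits, and the update rule is arbitrary. For $\rho\le1/8$, $P\le1/(2\rho)$ and $\delta\le1/4$, counting the sinusoids and locating each to within $\rho/4$, with failure probability $\delta$, requires on the order of

$$\frac1\rho\ln\frac1{\rho\delta}+\frac{1}{\rho^2S}\ln\frac P\delta$$

samples. We give a randomized algorithm that attains this order once $S$ exceeds a constant multiple of $P\ln(1/(\rho\delta))$. For a fixed number of well-separated sinusoids, $k$ samples, and $S$ above a constant multiple of $\ln k$, the threshold SNR has order $(\ln k)/k+\sqrt{(\ln k)/(kS)}$. Well above it, an $S$-bit estimator asymptotically attains the Cramér–Rao bound. Well below it, every $S$-bit estimator has worst-case mean-square error at least $k^{-o(1)}$.

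## I. INTRODUCTION

Recursive frequency estimators converge slowly when the sinusoids are weak. It is natural to ask how much of this delay a better recursion could remove, and how much is the price of not storing the data.

Let the observations be

$$x(n)=\sum_{p}\beta_p\sin(\omega_pn+\theta_p)+v(n),\qquad n=1,\dots,k, \tag{1}$$

where there are at most $P$ terms, $0<\omega_p<\pi$, and the $v(n)$ are independent standard Gaussian variables. The SNR of the $p$th sinusoid is $\rho_p=\beta_p^2/2$.

Pisarenko [1] obtained the frequencies from a minimum eigenvector of an $N\times N$ covariance matrix. Thompson [2] tracked this vector by a gradient search, and Reddy *et al.* [3] used an approximate Newton method. Mathew, Dasgupta, and Reddy [4] improved the Newton recursion, analyzed its local convergence, and found in simulations that the gain is greatest at low SNR. They attributed the remaining error to a trade-off between data size and SNR. These works concern particular recursions and do not say where such improvements must end.

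If the whole record is stored, the periodogram is asymptotically efficient [5] and works down to a threshold [6] of order $(\ln k)/k$. Methods that combine short segments noncoherently are known to need more data [7]. Lower bounds for arbitrary finite-memory procedures come from another literature, beginning with work such as [8]. The closest results, those of Shamir [9], Braverman *et al.* [10], and Garg *et al.* [11], concern sparse means in independent vector samples. A blockwise Fourier transform turns a sinusoid on the DFT grid into such a mean, which suggests a data length near $1/(\rho^2S)$. This reduction loses at least logarithmic factors, however, and it supplies no matching algorithm, since a transform of the whole block does not fit in memory.

In this paper, we close the gap from both sides. Suppose that all SNRs lie in $[\rho,\kappa\rho]$, with $\kappa$ fixed, and that the frequencies $\pm\omega_p$ are $\rho$-separated. Let $\rho\le1/8$, $P\le1/(2\rho)$ and $\delta\le1/4$. If $S$ exceeds a constant multiple of $P\ln(1/(\rho\delta))$, the least data length for retrieval to accuracy $\rho/4$ with failure probability $\delta$ is

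$$k^*\asymp\frac1\rho\ln\frac1{\rho\delta}+\frac1{\rho^2S}\ln\frac P\delta, \tag{2}$$

with constants depending only on $\kappa$. The lower bound holds for every $S\ge1$. For a fixed number of sinusoids with fixed separation, and $S$ above a constant multiple of $\ln k$, we further show that the mean-square error has its threshold at the order

$$\rho_{\rm th}(k,S)=\frac{\ln k}{k}+\sqrt{\frac{\ln k}{kS}}. \tag{3}$$

To our knowledge, neither law was known before.

For example, the algorithm of [4], implemented with $b$-bit words, has $S=O(N^2b)$. With $N$ fixed and $b=O(\ln k)$, no choice of gradient, Hessian, step size or initialization can bring its threshold below the order $k^{-1/2}$. Reaching the order of the periodogram threshold takes on the order of $k/\ln k$ bits.

Section II describes the new algorithm, and Section III analyzes it. Section IV proves the lower bound. Section V treats the threshold and the Cramér–Rao bound, and Section VI concludes. The longer proofs are in the appendices.

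## II. FINITE-MEMORY RETRIEVAL ALGORITHM

An *$S$-bit algorithm* is a recursion

$$s_n=F_n(s_{n-1},x(n),\zeta_n), \tag{4}$$

whose state takes at most $2^S$ values, with $S\ge1$. The initial state is fixed, the $\zeta_n$ are random seeds independent of each other and of the data, and the output is a function of $s_k$. The maps $F_n$ are arbitrary measurable functions and may depend on $k,\rho,\kappa,P,\delta$. Only the state is charged for, and computation is free.

A direct search would assign an accumulator to each trial frequency and dwell on it until false alarms become rare. This wastes logarithmic factors in both word length and dwell time. We avoid these losses by combining three familiar ideas: demodulation followed by decimation, Page's reflected counters [12], and staged elimination as used in [7], [13], [14].

Let $K,C_1$ be large constants and $\varepsilon$ a small one, all fixed in Appendix A. Let $d$ be the power of two with $K\le\rho d<2K$, and put

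$$G=4d,\qquad A=\sqrt{\rho d/2},\qquad \Lambda=\ln\frac1{\rho\delta}.$$

The *grid* is $\{\pi l/G:0\le l<G\}$. A *band* is a set of consecutive grid points, and a *block* is a run of $2d$ fresh samples. Let $M$ be the largest power of two not exceeding a sufficiently small constant multiple of $S$.

For complex $z$, let $[z]$ denote unbiased random rounding of the real and imaginary parts to neighboring integers. Thus $E[z]=z$ and $E|[z]-z|^2\le1/2$. Each rounding uses fresh randomness.

### A. Block Test

The input is a band of $B$ points starting at $\nu_0$, and a list of at most $m$ of these points, where $m\le B$. Index the block by $t=-d+1,\dots,d$, and let $w(t)=1-|t|/d$.

Put $D=\max(1,\lfloor\varepsilon d/B\rfloor)$ and draw $\tau$ uniformly from $\{0,\dots,D-1\}$. Segment $q$ consists of the times in the block with $t_q\le t<t_q+D$, where $t_q=\tau+qD$. For each segment, compute

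$$y_q=\Big[D^{-1/2}\sum_{t\in\text{segment }q}\big[w(t)x(t)e^{-i\nu_0t}\big]\Big]. \tag{5}$$

Collect the $y_q$ in a buffer of length $m$. Whenever the buffer fills, and at the end of the block, add one term to the outer sum in

$$Z(\nu)=\sqrt{\frac{mD}{d}}\ \sum_{\text{buffers}}\Big[m^{-1/2}\sum_{q\in\text{buffer}}y_qe^{-i(\nu-\nu_0)t_q}\Big] \tag{6}$$

for each listed $\nu$, and then empty the buffer. At the end, *mark* $\nu$ if $|Z(\nu)|\ge A/2$.

The running sum in (5) and the outer sums in (6) have integer real and imaginary parts. These are stored modulo integers of size $O(\sqrt d)$ and $O(\sqrt{B/m})$, respectively, and read as centered residues. If the contents of the buffer would satisfy $\sum|y_q|^2>C_1B$, the test marks nothing.

### B. Sieve

A sieve of length $r$ applies the block test to the same list on $r$ successive blocks. Each listed point has a counter, initially zero.

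A block is *congested* if the counters sum to more than $9M$ at its start. After an uncongested block, the counters of marked points increase by one, and all other positive counters decrease by one. After a congested block, all positive counters decrease by one. A point *survives* if its final counter is at least $r/2$.

### C. Tournament

Put $B_0=\min(M,G)$, and let $J\ge0$ be the largest integer with $2^J\le\min(\Lambda,G/B_0)$. At level $j=0,\dots,J$, partition the grid into bands of $B_j=2^jB_0$ points. Each band receives a list of at most $m_j=2^{-j}B_0$ points and runs a sieve of length

$$r_j=\lceil\ln(P/\delta)\rceil+j+5\quad(j<J),\qquad r_J=\lceil\ln(4G/\delta)\rceil. \tag{7}$$

At level zero, the list is the entire band. At higher levels, it is the union of the outputs of the two half-bands. A band at level $j<J$ outputs its survivors if there are at most $m_j/4$ of them, and outputs nothing otherwise. Bands are processed one at a time, depth first, so the schedule does not depend on the data.

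A survivor at level $J$ is added to the final answer if the answer has fewer than $P$ entries and none lies within $\rho/4$ of it.

## III. CONVERGENCE ANALYSIS OF THE ALGORITHM

Fix $\kappa\ge1$. In this section and the next, let

$$0<\rho\le\tfrac18,\qquad1\le P\le\frac1{2\rho},\qquad0<\delta\le\tfrac14. \tag{8}$$

A signal in (1), with at most $P$ sinusoids and possibly none, is *admissible* if it satisfies two assumptions.

1. *Comparable strengths:* $\rho\le\rho_p\le\kappa\rho$ for every $p$.
2. *Separation:* The points $\pm\omega_p$ are pairwise at least $\rho$ apart modulo $2\pi$.

An answer is *correct* if its entries correspond one-to-one with the $\omega_p$, each with error at most $\rho/4$. Constants in $O(\cdot)$ depend only on $\kappa$ here and in Appendix A.

For each $\omega_p$, choose a grid point within $1/d$ of it and call that point *true*. Call a grid point *far* if it is more than $\rho/8$ from every $\omega_p$. For $K\ge8$, at most $P(\rho d/\pi+1)\le KP$ grid points are not far.

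*Lemma 1:* Put $\eta=(2e)^{-16}/17$. The constants of the block test can be chosen, depending only on $\kappa$, so that the following hold for every admissible signal and every list, provided that $P\le B$.

1. Each listed true point is marked with probability at least $1-\eta$.
2. Each listed far point is marked with probability at most $\eta$.
3. The test, including its list, uses $O(m\ln(2B/m)+\ln d)$ bits.

*Lemma 2:* Suppose also that $m\le M$ and $KPr\le M$. Then the counters of the sieve use $O(M)$ bits. Each listed true point survives with probability at least $1-e^{-r}$, and each listed far point with probability at most $e^{-r}$.

These lemmas lead to the upper bound. All three proofs are in Appendix A.

**Theorem 1:** There is a constant $C$, depending only on $\kappa$, with the following property. If (8) holds and $S\ge CP\Lambda$, the algorithm of Section II uses at most $S$ bits and at most

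$$C\left(\frac{\Lambda}{\rho}+\frac{\ln(P/\delta)}{\rho^2S}\right) \tag{9}$$

samples. For every admissible signal, it is correct with probability at least $1-\delta$.

When $P\le\rho^{-1/2}$ and $\delta\ge\rho$, the condition on $S$ cannot be weakened by more than a constant factor. There are then at least $\binom{\lceil1/\rho\rceil}{P}\ge\rho^{-P/2}$ signals that require distinct answers.

## IV. LOWER BOUND FOR ALL FINITE-MEMORY ALGORITHMS

We first bound the rate at which any recursion can gather evidence about an unknown waveform. Write $\mathrm{KL}$ for Kullback–Leibler divergence in nats. Let $Q_h$ be the law of the final state when $x(n)=h(n)+v(n)$.

**Theorem 2:** Let $h\in\mathbb R^k$ be random, with $|h(n)|\le\beta$ for all $n$, where $0<\beta\le1/2$, and with $E\,hh^T\preceq\gamma I$. Every $S$-bit algorithm satisfies

$$E_h\,\mathrm{KL}(Q_0\|Q_h)\le11\gamma S(1+8\beta^2k). \tag{10}$$

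Between stretches of data, the proof uses the chain rule under the noise-only law, as in [9]. The bound (11) below is also standard; see [15] for its use under communication constraints. The new step is (12). It applies the memory constraint at every sample within a stretch, and controls the nonlinear part of the likelihood ratio without truncation.

*Proof:* First consider a stretch of at most $n_0=\lfloor1/(4\beta^2)\rfloor$ samples, numbered from one and starting from any fixed state. Expectations $E$ in this part are under noise alone. For fixed $h$, define

$$U_n=\sum_{t\le n}h(t)x(t),\qquad L_n=\exp\Big(U_n-\tfrac12\sum_{t\le n}h(t)^2\Big),\qquad V_n=L_n-1-U_n.$$

The likelihood ratio of the state is $\lambda_n=E(L_n\mid s_n)$. Put

$$a_n=E\big(E(U_n\mid s_n)^2\big),\qquad b_n=E\big(E(V_n\mid s_n)^2\big),\qquad\chi_n=E(\lambda_n-1)^2.$$

Then $\chi_n\le2a_n+2b_n$. A bar will denote the average over $h$.

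*Step 1: The linear part.* Let $\mu(s)$ be the conditional mean of $\mathbf x=(x(1),\dots,x(n))^T$ given $s_n=s$. By Jensen's inequality,

$$\Pr(s_n=s)\,e^{\|\mu(s)\|^2}\le Ee^{\mu(s)^T\mathbf x}=e^{\|\mu(s)\|^2/2}.$$

Hence $E\|\mu(s_n)\|^2$ is at most twice the entropy of $s_n$. Since $\mu$ does not depend on $h$,

$$\bar a_n\le\gamma E\|\mu(s_n)\|^2\le2\gamma S\ln2\le1.4\gamma S. \tag{11}$$

*Step 2: The nonlinear part.* Let

$$\xi_n=e^{h(n)x(n)-h(n)^2/2}-1,\qquad\xi'_n=\xi_n-h(n)x(n).$$

Both have mean zero, and

$$E\xi_n^2=e^{h(n)^2}-1\le2\beta^2,\qquad E(\xi'_n)^2=e^{h(n)^2}-1-h(n)^2\le\beta^2h(n)^2.$$

We have $V_n=V_{n-1}+(L_{n-1}-1)\xi_n+\xi'_n$. Since $x(n)$ is independent of the past,

$$E(V_n\mid s_{n-1},x(n))=E(V_{n-1}\mid s_{n-1})+(\lambda_{n-1}-1)\xi_n+\xi'_n.$$

The three terms are orthogonal, because $\xi_n$, $\xi'_n$ and $\lambda_{n-1}-1$ have mean zero and $x(n)$ is independent of $s_{n-1}$. By (4), conditioning on $s_n$ instead of $(s_{n-1},x(n))$ cannot increase the second moment. Therefore

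$$b_n\le b_{n-1}+2\beta^2\chi_{n-1}+\beta^2h(n)^2. \tag{12}$$

Averaging over $h$ and using (11) and $S\ge1$ gives

$$\bar b_n+1.65\gamma S\le(1+4\beta^2)(\bar b_{n-1}+1.65\gamma S).$$

Since $b_0=0$, it follows that for $n\le n_0$,

$$\bar\chi_n\le2(\bar b_n+1.65\gamma S)\le3.3e\,\gamma S\le9\gamma S. \tag{13}$$

*Step 3: The divergence on one stretch.* The divergence of the noise-only law of $s_n$ from its law under $h$ is $E(\lambda_n-1-\ln\lambda_n)$. Where $\lambda_n\ge1/2$, the integrand is at most $(\lambda_n-1)^2$.

Where $\lambda_n<1/2$, put $y=-\ln\lambda_n>\ln2$. Jensen's inequality and $\sum_{t\le n}h(t)^2\le1/4$ give $y\le1/8-E(U_n\mid s_n)$. Thus

$$\lambda_n-1-\ln\lambda_n\le y-\tfrac12\le(y-\tfrac18)^2\le E(U_n\mid s_n)^2.$$

The divergence is therefore at most $\chi_n+a_n$. By (11) and (13), its average over $h$ is at most $11\gamma S$.

*Step 4: The whole record.* Divide the record into $\lceil k/n_0\rceil\le1+8\beta^2k$ stretches. For each fixed $h$, the states at their ends form a Markov chain. By data processing and the chain rule, $\mathrm{KL}(Q_0\|Q_h)$ is at most the sum of the conditional divergences of the stretches. Each is averaged over its starting state under the noise-only law, which does not depend on $h$. We may therefore average over $h$ first and apply Step 3. ∎

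Take $h(n)=\sqrt{2\rho}\sin(\omega n+\theta)$, with $\omega$ and $\theta$ independent and uniform on $(0,\pi)$ and $(0,2\pi)$. Then $E\,hh^T=\rho I$, so for $\rho\le1/8$,

$$E_{\omega,\theta}\,\mathrm{KL}(Q_0\|Q_h)\le11\rho S(1+16\rho k). \tag{14}$$

The same bound holds for $\mathrm{KL}(Q_g\|Q_{g+h})$ with any fixed waveform $g$, because adding $g(n)$ can be absorbed into $F_n$. Also, regardless of memory, the divergence in either direction is at most $\|h\|^2/2\le\rho k$.

**Theorem 3:** Assume (8), and let $S\ge1$. If an $S$-bit algorithm is correct with probability at least $1-\delta$ for every admissible signal after $k$ samples, then

$$k\ge\max\left\{\frac{\Lambda}{3\rho},\ \frac{\ln(P/\delta)}{1122\,\rho^2S}\right\}. \tag{15}$$

*Proof:* For any event $\mathcal A$, data processing gives

$$\mathrm{KL}(Q\|Q')\ge Q(\mathcal A)\ln\frac1{Q'(\mathcal A)}-\mathsf H(Q(\mathcal A)), \tag{16}$$

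where $\mathsf H$ is the binary entropy. If $Q(\mathcal A)\ge3/4$ and $Q'(\mathcal A)\le1/4$, then $\mathsf H(Q(\mathcal A))<0.57$, and the right side is at least $\frac13\ln(1/Q'(\mathcal A))$.

All sinusoids below have SNR $\rho$. Consider single sinusoids at the frequencies $l\rho$, $1\le l\le\lceil1/\rho\rceil$. Their sets of correct answers are disjoint, and all these answers are wrong for noise alone. One of the sets therefore has $Q_0$-probability at most $\rho\delta$. By (16), $\rho k\ge\Lambda/3$. This is the first bound, and it implies $\rho k\ge1$.

For the second, draw $P$ independent uniform frequencies, conditioned on separation, and independent uniform phases. Let $g$ be the resulting signal, and let $g_p$ be $g$ with its $p$th sinusoid removed. Given the other frequencies, $\omega_p$ is uniform on a set of length at least $\pi-2\rho P\ge\pi/2$. Its density is thus at most twice that used in (14). Hence

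$$E\,\mathrm{KL}(Q_{g_p}\|Q_g)\le22\rho S(1+16\rho k)\le374\rho^2Sk. \tag{17}$$

Let $\mathcal A_p$ be the event that the answer is correct for $g_p$. These events are disjoint, and each is an error for $g$. Thus $\sum_pQ_g(\mathcal A_p)\le\delta$, whereas $Q_{g_p}(\mathcal A_p)\ge3/4$. By (16) and convexity,

$$\frac1P\sum_p\mathrm{KL}(Q_{g_p}\|Q_g)\ge\frac13\ln\frac P\delta.$$

Comparison with (17) finishes the proof. ∎

Theorems 1 and 3 together establish (2).

## V. THRESHOLD SNR AND THE CRAMÉR–RAO BOUND

We now turn to mean-square error. Fix $P$, $\kappa$ and $\Delta>0$ with $P\Delta\le1$. Consider signals with exactly $P$ sinusoids, ordered by frequency, whose SNRs lie in $[\rho,\kappa\rho]$ and whose frequencies $\pm\omega_p$ are $\Delta$-separated modulo $2\pi$. The asymptotic Cramér–Rao bound for $\omega_p$ is $12/(\rho_pk^3)$, the variance attained in [5].

**Theorem 4:** Let $k\to\infty$, with $S=S(k)$ and $0<\rho=\rho(k)\le\min(1/8,\Delta/2)$. Put $T=\rho/\rho_{\rm th}(k,S)$.

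1. If $T\to0$, the worst-case value of $\max_pE(\hat\omega_p-\omega_p)^2$ over this class is at least $k^{-o(1)}$ for every sequence of $S$-bit estimators.
2. If $T\to\infty$ and $S\ge C\ln k$, where $C$ depends only on $P,\kappa,\Delta$, there are $S$-bit estimators such that, uniformly over the class,

$$E(\hat\omega_p-\omega_p)^2\le(1+o(1))\frac{12}{\rho_pk^3},\qquad p=1,\dots,P. \tag{18}$$

The proof is in Appendix B. Thus, once the state can hold a few frequency estimates, its size determines the order of the threshold but costs no asymptotic accuracy well above it.

## VI. CONCLUDING REMARKS

For separated sinusoids of comparable strength in white Gaussian noise, we have determined the trade-off among data length, memory, SNR, model order and reliability, in the range stated in Theorem 1. When memory is the limiting resource, the product of data length and memory must grow as the inverse square of the SNR. In that regime, (3) falls by about 1.5 dB when either resource is doubled.

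The constants in our algorithm are large, and we have not tried to make it practical. We also leave open the exact constant in (2), estimators that make several passes over one record, and upper bounds for closer frequencies or an unbounded range of amplitudes.

## APPENDIX A

Here we prove the results of Section III.

*Proof of Lemma 1:* The transform $W(u)=\sum_tw(t)e^{-iut}$ is the Fejér kernel. It satisfies

$$0\le W(u)\le\min\Big(d,\frac{\pi^2}{du^2}\Big)\quad(|u|\le\pi),\qquad W(u)\ge\tfrac{11}{12}d\quad(|u|\le1/d).$$

Write the signal on the block as $h(t)=\sum_\alpha c_\alpha e^{i\omega_\alpha t}$, where $\omega_\alpha$ runs over the $\pm\omega_p$ and $\rho/2\le|c_\alpha|^2\le\kappa\rho/2$. Define

$$H(\nu)=d^{-1/2}\sum_tw(t)h(t)e^{-i\nu t}=d^{-1/2}\sum_\alpha c_\alpha W(\nu-\omega_\alpha).$$

At most one $\omega_\alpha$ lies within $\rho/8$ of any real $\nu$, and none does if $\nu$ is a far grid point. By separation, the remaining terms contribute at most

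$$\sqrt\kappa A\,\frac{2\pi^2}{K^2}\sum_{l\ge0}(l+\tfrac18)^{-2}\le\frac A{100}$$

when $K$ is large. Consequently,

$$|H(\nu)|\ge0.9A\ \ (\nu\text{ true}),\qquad|H(\nu)|\le0.01A\ \ (\nu\text{ far}),\qquad\sup|H|\le2\sqrt\kappa A. \tag{19}$$

The last bound also gives

$$\sum_tw(t)h(t)^2=\sqrt d\sum_\alpha\bar c_\alpha H(\omega_\alpha)\le4\kappa KP. \tag{20}$$

For now, let all registers be unbounded. Without rounding, (5) and (6) give

$$d^{-1/2}\sum_tw(t)x(t)e^{-i\nu t}\varphi(t-\tau),\qquad\varphi(t)=e^{i(\nu-\nu_0)(t\bmod D)}.$$

The function $\varphi$ has period $D$, and $|\varphi-1|\le(B/d)(D-1)\le\varepsilon$. Write $\varphi(t)-1=\sum_{l=0}^{D-1}f_le^{2\pi ilt/D}$, so that $\sum|f_l|^2\le\varepsilon^2$. The signal part of the statistic differs from $H(\nu)$ by

$$\sum_lf_le^{-2\pi il\tau/D}H(\nu-2\pi l/D).$$

Averaging over $\tau$ removes the cross terms, so the mean square of this difference is at most $4\kappa\varepsilon^2A^2$. The noise part has mean zero and mean square at most one.

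The number of segments is $n_s\le4d/D\le8B/\varepsilon$, and $mD\le4d$. Given $\tau$ and the data, the rounding errors are martingale differences. The three kinds of rounding therefore add at most

$$\frac{2d}{2d}=1,\qquad\frac{n_sD}{2d}\le2,\qquad\Big(\frac{n_s}m+1\Big)\frac{mD}{2d}\le4$$

to the mean-square error. Hence $E|Z(\nu)-H(\nu)|^2\le4\kappa\varepsilon^2A^2+8$, and

$$\Pr\big(|Z(\nu)-H(\nu)|>0.4A\big)\le25\kappa\varepsilon^2+100/K. \tag{21}$$

Choose $\varepsilon$ and $K$ to make this at most $\eta/2$. Outside this event, (19) shows that a true or far point is classified correctly.

It remains to bound the registers. By the Cauchy–Schwarz inequality and (20),

$$E\sum_q|y_q|^2\le4\kappa KP+2n_s=O(B).$$

Choose $C_1$ so that $\sum_q|y_q|^2\le C_1B$ with probability at least $1-\eta/2$. On this event the buffer never overflows, and each completed segment sum in (5) is $O(\sqrt{DB})=O(\sqrt d)$. Outside the event in (21), the completed outer sum in (6) is $O(A\sqrt{d/(mD)})=O(\sqrt{B/m})$. Sufficiently large moduli of the stated orders recover these completed sums exactly. This proves the first two claims.

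The buffer holds a point of $\mathbb Z^{2m}$ with $\ell_1$ norm at most $C_1B$. There are at most $2^{2m}\binom{\lceil C_1B\rceil+2m}{2m}$ such points. Thus the buffer, the list and the outer sums each take $O(m\ln(2B/m))$ bits. The offset and the running segment sum take $O(\ln d)$ bits. ∎

*Proof of Lemma 2:* The counters always sum to at most $10M$, so they can be stored in unary in $11M$ bits.

We use the following union bound. If each of $r$ successive events has conditional probability at most $q$ given the past, then at least $\alpha r$ of them occur with probability at most $2^rq^{\alpha r}$.

A far point can survive only if it is marked at least $r/2$ times. This has probability at most $2^r\eta^{r/2}\le e^{-r}$.

Now fix a listed true point. At the start of a block, let $z_\nu$ denote the counters and put $\Psi=\sum_{\nu\text{ far}}2^{z_\nu}$. Let $Y$ be the part of this sum belonging to points marked in that block. The next value of $\Psi$ satisfies

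$$\Psi'\le\min\big(2\Psi,\ \Psi/2+M+2Y\big). \tag{22}$$

Call the block *bad* if $Y>\Psi/16$ or the true point is unmarked, and *good* otherwise. By Lemma 1 and Markov's inequality, a block is bad with conditional probability at most $17\eta$. No independence between frequencies is needed. Except with probability $2^r(17\eta)^{r/16}=e^{-r}$, there are at most $r/16$ bad blocks.

The counters of points that are not far sum to at most $KPr\le M$. Congestion therefore implies $\Psi>8M$. Consider $\Phi=\max(\Psi,6M)$, which starts at its minimum value $6M$. By (22), a bad block at most doubles $\Phi$, a good block does not increase it, and a good congested block multiplies it by at most $3/4$.

Since $(4/3)^3>2$, there are at most three times as many good congested blocks as bad blocks. The true point's counter thus increases in all but at most $r/4$ blocks, and it ends at $r/2$ or above. ∎

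*Proof of Theorem 1:* We have $r_j=O(\Lambda)$ and $2^J\le\Lambda$. For $C$ large, the condition $S\ge CP\Lambda$ therefore ensures $KPr_j\le M$ for all $j$, and $KP\le m_j/8$ for $j<J$. Also $P\le B_j$. Each sieve uses fresh data, so Lemma 2 applies conditionally on its input list.

*Correctness.* A true point is lost at level $j<J$ only if it fails the sieve or more than $m_j/8$ far points survive in its band. By Markov's inequality, this has probability at most $9e^{-r_j}$. The total over all true points and all such levels is less than $\delta/2$.

At level $J$, the probability that any listed true point fails, or any far point survives, is at most $Ge^{-r_J}\le\delta/4$. If none of these events occurs, every frequency has a final survivor within $\rho/8$, and every final survivor is within $\rho/8$ of a frequency. By separation, the answer retains exactly one survivor for each frequency.

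*Memory.* Only one sieve is active at a time, and it uses $O(M+\ln d)$ bits. Depth-first processing keeps at most two lists per level. Together they take

$$O\Big(\sum_jm_j\ln(2B_j/m_j)\Big)=O\Big(M\sum_j(j+1)2^{-j}\Big)=O(M)$$

bits. The answer takes $O(P\ln d)=O(M)$ bits. The total is at most $S$ by the choice of $M$.

*Data length.* If $J\ge1$, then $B_0=M$, and the levels below $J$ use

$$\sum_{j<J}\frac{G}{2^jM}\,r_j=O\Big(\frac GM\ln\frac P\delta\Big)$$

blocks. Level $J$ has at most $\max(1,2G/(M\Lambda))$ bands, and so uses $O(\Lambda+G/M)$ blocks. Each block has $2d=O(1/\rho)$ samples, while $G=O(1/\rho)$ and $M\asymp S$. This gives (9). ∎

## APPENDIX B

Here we prove Theorem 4. Constants may depend on $P,\kappa,\Delta$.

*Proof of Part 1:* Let $g$ consist of $P-1$ sinusoids of SNR $\rho$ at $\Delta,\dots,(P-1)\Delta$. Under $Q_g$, one of the events $\{\hat\omega_P\ge1.75\}$ and $\{\hat\omega_P<1.75\}$ has probability at least $1/2$. Call it $\mathcal A$.

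Add a sinusoid $h$ of SNR $\rho$ with uniform phase. Let its frequency be uniform on $[1,1.5]$ in the first case and on $[2,2.5]$ in the second. The signal $g+h$ belongs to the class, and on $\mathcal A$ the error is at least $1/4$. By (14) and the remarks after it,

$$I:=E\,\mathrm{KL}(Q_g\|Q_{g+h})\le\min\{\rho k,\ 22\pi\rho S(1+16\rho k)\}.$$

By (3), either $\rho k\le2T\ln k$ or $\rho^2Sk\le4T^2\ln k$. Treating $\rho k\le1$ separately, we get $I=o(\ln k)$ in both cases. By (16) and Jensen's inequality,

$$E\,Q_{g+h}(\mathcal A)\ge\tfrac14e^{-2I}=k^{-o(1)}.$$

The average mean-square error is at least one sixteenth of this. ∎

*Proof of Part 2:* We first describe a refinement step. Take $\ell\le k$ fresh samples, indexed by $t=-(\ell-1)/2,\dots,(\ell-1)/2$. For a trial frequency $\nu$, accumulate

$$X_j=\sum_tt^jx(t)e^{-i\nu t},\qquad j=0,1.$$

Clip samples at $\pm k$, and round each summand and each stored frequency to a multiple of $k^{-2}$. Every register then takes $O(\ln k)$ bits. Clipping occurs with probability $o(k^{-4})$, and we count it as a failure.

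Put $u=\omega_p-\nu$ and $\Gamma(u)=\sin(\ell u/2)/\sin(u/2)$. Then

$$X_0=c\,\Gamma(u)+e_0,\qquad X_1=-ic\,\Gamma'(u)+e_1,\qquad|c|^2=\rho_p/2.$$

If $|u|\le\Delta/2$, summation by parts shows that the other exponentials, including the one at $-\omega_p$, contribute $O(\ell^j)$ to $e_j$. Rounding contributes $O(1/k)$. By the Gaussian tail bound, except with probability $k^{-5}$,

$$|e_j|\le C_2\ell^j\sqrt{\ell\ln k},\qquad j=0,1. \tag{23}$$

The function

$$\psi(u)=-\frac{\Gamma'(u)}{\Gamma(u)}=\frac12\cot\frac u2-\frac\ell2\cot\frac{\ell u}2$$

is odd and has nonnegative Taylor coefficients. On $|u|\le1/\ell$, it satisfies $\psi'(u)\ge\sigma_\ell:=(\ell^2-1)/12$ and $|\psi(u)|=O(\ell^2|u|)$.

The refinement step returns $\nu+\hat u$, where $\hat u\in[-1/\ell,1/\ell]$ makes $\psi(\hat u)$ closest to $\operatorname{Im}(X_1/X_0)$. If $X_0=0$, take $\hat u=0$. For $|u|\le1/\ell$ and $X_0\ne0$,

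$$|\hat u-u|\le\frac1{\sigma_\ell}\left|\operatorname{Im}\frac{e_1-i\psi(u)e_0}{X_0}\right|. \tag{24}$$

Let $\ell_0=\lceil C_3(\ln k)/\rho\rceil$, with $C_3$ large. If $\ell\ge\ell_0$, $|u|\le1/\ell$ and (23) holds, then $|X_0|\ge|c|\ell/2$, and

$$|\hat u-u|\le C_4\sqrt{\frac{\ln k}{\rho\ell^3}}\le\frac1{4\ell}. \tag{25}$$

The estimator has four stages. We use repeatedly that $(\ln k)/\rho\le k/T$.

*Stage 1: Acquisition.* Apply Theorem 1 with $\delta=k^{-4}$. This locates every frequency to within $\rho/4$, using $O(k/T+k/T^2)=o(k)$ samples.

*Stage 2: Local search.* Cover the interval of radius $\rho/4$ about each estimate by $O(\ln k)$ points with spacing at most $1/(10\ell_0)$. Evaluate $|X_0|$ at each point on $\ell_0$ samples, and keep the maximizer. The points are treated in batches whose size is of order $S/\ln k$. Different batches use different samples, which changes the phase of $c$ but not its modulus.

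We have $|\Gamma(u)|\ge0.99\ell_0$ for $|u|\le1/(10\ell_0)$, and $|\Gamma(u)|\le0.97\ell_0$ for $1/\ell_0\le|u|\le\pi$. By (23), with $C_3$ large, the maximizer is within $1/\ell_0$ of $\omega_p$. Since $1/\rho\le\sqrt{kS}$ for large $k$, the number of samples used is

$$O\big(\ell_0(1+\ln^2k/S)\big)=O\big(k/T+\sqrt k\ln^3k\big)=o(k).$$

*Stage 3: Doubling.* Refine all $P$ estimates in parallel with lengths $\ell_0,2\ell_0,4\ell_0,\dots$, ending with the first length that is at least $k/T^{1/4}$. By (25), each step supplies the accuracy needed by the next. This stage uses $o(k)$ samples and leaves an error $O(T^{-1/8}/k)=o(1/k)$.

*Stage 4: Final refinement.* Refine once more on the remaining $\ell=(1-o(1))k$ samples. Condition on success of the earlier stages. Then $\ell u=o(1)$, and (23) gives $X_0=c\ell(1+o(1))$. On that event, (24) becomes

$$|\hat u-u|\le\frac{|\operatorname{Im}(e_1/c)|+o(1)(|e_1|+\ell|e_0|)/|c|}{\ell\sigma_\ell}, \tag{26}$$

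where the $o(1)$ is deterministic and uniform over the class.

The noise in this stage is independent of $\nu$. Thus $E|e_j|^2=O(\ell^{2j+1})$, and

$$|c|^2E\big(\operatorname{Im}(e_1/c)\big)^2=\sum_tt^2\sin^2(\nu t+\arg c)+O(\ell^2)=\frac{\ell\sigma_\ell}2+O(\ell^2).$$

The last equality holds because $2\nu$ stays away from zero modulo $2\pi$. The mean square of the right side of (26) is therefore

$$\frac{1+o(1)}{2|c|^2\ell\sigma_\ell}=(1+o(1))\frac{12}{\rho_pk^3}.$$

All failure events together have probability $O(k^{-4})$, since (23) is used $O(\ln k)$ times. Restricting the output to $[0,\pi]$ makes their contribution $O(k^{-4})$, and the final rounding changes the estimate by at most $k^{-2}$. Both effects are negligible in (18). ∎
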